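# Feature Coverage without a Span Bound in Offline Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline learning in average reward linear MDPs multiply the feature coverage ratio of one comparator by a bound on the bias span of every policy. We determine what the ratio is worth without the second factor. The data are $N$ steps of a logging policy with mixing time $t$, which the agent may also call at deployment. Nothing is assumed about the recurrence or span of any other policy, including the comparator. In dimension $d$, an actor-critic method competes with every comparator of coverage ratio $C$ up to error $\tilde O(C(dt^2/N)^{1/6})$. It returns a softmax policy equipped with a gate and a timer. We prove a lower bound that matches in all four parameters. The lower bound holds with the optimal policy as comparator, and for every controller with at most $d/50$ bits of memory. Finally, we show that polynomially many samples suffice even if the output must be a stationary policy.

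## 1 Introduction

An offline learner can compete only with policies that its data cover. With linear features, a particularly weak measure of coverage is the *feature coverage ratio*, the norm of the comparator's mean feature vector under the inverse data covariance [Zanette et al., 2021, Gabbianelli et al., 2024, Neu and Okolo, 2025]. Powell et al. [2025] proved that a pessimistic actor-critic attains an error linear in this ratio, and of order $N^{-1/2}$, for the average reward criterion.

Their coverage requirement concerns one policy, but their structural requirement concerns all of them. Every policy must be unichain, with bias span at most a constant $c$. This excludes a system as simple as two states in each of which the agent can choose to wait.

Some recurrence assumption is unavoidable, since a transition too rare to appear in the data may lead to a trap. The natural policy on which to place it is the one that generated the data, whose long-run behavior has been observed. This suggests the following question.

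> *If only the logging policy is known to mix, does a bounded feature coverage ratio still permit learning, and at what rate?*

It does, and the rate is $N^{-1/6}$. More precisely, the sample complexity is $\tilde\Theta(d\,t^2C^6/\varepsilon^6)$.

The reason is that, on trajectory data, the ratio controls reachability as well as estimation. In a linear MDP, a set of states that the logger visits with frequency $x$ has frequency at most about $C\sqrt x$ under the comparator. The agent can therefore let the logger drive until a promising state appears, take over, and hand control back at rate $p$.

This scheme has two costs. Planning for $1/p$ steps incurs an estimation error of $C\sqrt{d/N}/p$. Sets with logging frequency below $pt$ are not worth waiting for, and giving them up costs $C\sqrt{pt}$. Balancing the two gives the exponent $1/6$, and our lower bound shows that no method improves on this balance.

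### 1.1 Additional Related Work

Gabbianelli et al. [2024] also assume a uniform span bound, and Ozdaglar et al. [2024] assume uniform mixing. Zurek et al. [2025] remove such uniform conditions in tabular MDPs; we compare with them in Section 5.1. Other results on learning from a single trajectory include those of Lee et al. [2026] and Wang [2026].

Several of our tools are borrowed. The pessimistic convex critic and softmax actor come from Zanette et al. [2021], in the fixed-point form of Powell et al. [2025]. Discounting is a standard route to average reward bounds [Jin and Sidford, 2021]. Even-Dar et al. [2005] use a policy as an approximate reset. Bounding an expectation through the features of the preceding step is familiar from low-rank MDPs [Agarwal et al., 2020]. Our construction of a stationary policy uses the boosting argument behind regularity lemmas and multicalibration [Trevisan et al., 2009, Hébert-Johnson et al., 2018].

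## 2 Notation

For a measure $\mu$, we write $\mu(f)$ for the integral of $f$. A function of the state is also regarded as a function of the state-action pair. We put $Pf(s,a)=\mathbb E[f(s')\mid s,a]$. For a stationary policy $\pi$, the symbols $P^\pi,r^\pi,\phi^\pi$ denote averages over $a\sim\pi(\cdot|s)$. We write $\|x\|_M^2=x^\top Mx$. If $M$ is singular, $\|x\|_{M^{-1}}$ uses the pseudoinverse on the range of $M$ and is infinite elsewhere.

## 3 Preliminaries

### 3.1 Average Reward MDPs

The state space $\mathcal S$ is finite or countable, the action set $\mathcal A$ has size $A$, and $r(s,a)\in[0,1]$. A distribution $\mu$ on $\mathcal S\times\mathcal A$ is *invariant* if $\mu(Pf)=\mu(f)$ for every bounded $f:\mathcal S\to\mathbb R$. Our comparators are all invariant distributions, with value $J^\mu=\mu(r)$. In particular, any stationary distribution of any stationary policy is a comparator.

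A *controller with $k$ bits* has at most $2^k$ memory states. Given the current state and memory, it draws an action and its next memory state. Stationary policies are the case $k=0$. The *gain* of a controller is
$$\inf_{s}\ \liminf_{n\to\infty}\frac1n\,\mathbb E_s\sum_{i<n}r(s_i,a_i).$$
Some limit on memory is needed for the offline problem to be meaningful, since an unrestricted controller could learn online during deployment.

We say that the *span condition* holds with constant $c$ if every stationary policy is unichain and its $q$-function has span at most $c$. This is Assumption 3.1 of Powell et al. [2025]. Our upper bounds do not use it.

### 3.2 Offline RL

**Assumption 3.1.** *The data $(s_i,a_i,r_i,s_i')_{i\le N}$, with $s_i'=s_{i+1}$, form one trajectory of a known stationary policy $b$ from an arbitrary start. The kernel $P^b$ has a stationary distribution $\nu$, and $\sup_s\|(P^b)^t(s,\cdot)-\nu\|_{TV}\le1/4$ for a known integer $t$.*

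The distance to $\nu$ after $jt$ steps is then at most $2^{-j}$. We write $\hat\nu$ for the empirical distribution of the states $s_i'$.

### 3.3 Function Approximation

We use the linear MDP model of Jin et al. [2020].

**Assumption 3.2.** *A known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|_2\le1$. There are an unknown vector $w_r$ and an unknown linear map $\psi$ such that, for all bounded $f$,*
$$r=\phi^\top w_r,\qquad Pf=\phi^\top\psi(f),\qquad \|w_r\|_2\le\sqrt d,\qquad\|\psi(f)\|_2\le\sqrt d\,\|f\|_\infty .$$

Let $\phi_i=\phi(s_i,a_i)$ and $\hat\Lambda=I+\sum_i\phi_i\phi_i^\top$. The ridge estimates are
$$\hat w_r=\hat\Lambda^{-1}\sum_i\phi_ir_i,\qquad \hat\psi(f)=\hat\Lambda^{-1}\sum_i\phi_if(s_i').$$
With $\Sigma=\mathbb E_{\nu\otimes b}[\phi\phi^\top]$, the feature coverage ratio and its population version are
$$C_\mu=\sqrt N\,\|\mu(\phi)\|_{\hat\Lambda^{-1}},\qquad \bar C_\mu=\|\mu(\phi)\|_{\Sigma^{-1}}.$$

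## 4 Algorithm Details

Let $N\ge2$, let $\delta\in(0,1)$, and let $c_1$ be a large absolute constant. Set
$$\beta=c_1\sqrt{d\ln(2dNA/\delta)},\quad \Delta=\frac\beta{\sqrt N},\quad \tau=t\lceil\log_2N\rceil,\quad \varepsilon_N=(\tau\Delta)^{1/3},\quad p=\frac{\varepsilon_N^2}{\tau}.$$
We assume $\varepsilon_N\le1$, since otherwise our guarantee is trivial. Then
$$\Delta/p=\varepsilon_N,\qquad N^{-1/2}\le\Delta\le t\Delta\le\varepsilon_N^2. \tag{1}$$

A stationary policy $\pi$ and a *gate* $\sigma:\mathcal S\to[0,1]$ define a controller that repeats the following cycle.

1. Follow $b$ for $\tau$ steps, reaching a state $s$.
2. With probability $\sigma(s)$, start following $\pi$, and stop after each step with probability $p$. Otherwise end the cycle immediately.

This controller needs $\tau+2$ memory states. We parametrize the policy and the gate together:
$$\pi_\theta(a|s)=\frac{e^{\phi(s,a)^\top\theta}}{Z_\theta(s)},\qquad \sigma_{\theta,y}(s)=\frac{Z_\theta(s)}{Z_\theta(s)+e^y},\qquad Z_\theta(s)=\sum_ae^{\phi(s,a)^\top\theta}.$$
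The gate reuses the softmax normalizer, so it adds only one parameter.

### 4.1 Pessimistic Policy Evaluation

Define the known convex set
$$\mathcal W=\{w:\|w\|_2\le\sqrt d,\ \ 0\le\phi(s,a)^\top w\le1\text{ for all }s,a\}.$$
Given $(\pi_k,\sigma_k)$, write $v_w=(\phi^{\pi_k})^\top w$. The critic solves
$$w_k\in\arg\min_{w\in\mathcal W}\ \hat\nu(\sigma_kv_w)\quad\text{subject to}\quad\big\|w-p\hat w_r-(1-p)\hat\psi(v_w)\big\|_{\hat\Lambda}\le\beta. \tag{2}$$
With $q_k=\phi^\top w_k$ and $v_k=v_{w_k}$, it reports
$$J_k=\frac{\hat\nu(\sigma_kv_k)-3\varepsilon_N^2}{\hat\nu(\sigma_k)}\le1. \tag{3}$$
The subtracted term pays for the time spent waiting at the gate.

Problem (2) is a convex program in $d$ variables. A routine that maximizes linear functions over the feature vectors provides a separation oracle for it. We analyze exact solutions. If (2) is infeasible, the output is arbitrary.

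### 4.2 Policy Update

The actor treats declining to take over as an additional action. Its payoff is the best gain certified so far.

**Algorithm 1: Gated Actor-Critic**

1. Set $\eta=N^{-1/2}$, $K=\lceil2N\ln(A+1)\rceil$, $\theta_1=0$ and $y_1=\ell_0=0$.
2. For $k=1,\dots,K$:
   - Let $\pi_k=\pi_{\theta_k}$ and $\sigma_k=\sigma_{\theta_k,y_k}$. Compute $w_k$ and $J_k$ from (2) and (3).
   - Set $\ell_k=\max(\ell_{k-1},J_k)$, $\ \theta_{k+1}=\theta_k+\eta w_k$ and $y_{k+1}=y_k+\eta\ell_k$.
3. Return the controller $(\pi_k,\sigma_k)$ with the largest $J_k$.

Training does not use the probabilities of $b$, and deployment only samples from it.

## 5 Main Results

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, the gain $J^{\rm out}$ of the output of Algorithm 1 satisfies, for all invariant $\mu$ simultaneously,*
$$J^\mu-J^{\rm out}\le(5C_\mu+1)\,\varepsilon_N=\tilde O\!\left((C_\mu+1)\Big(\frac{dt^2}{N}\Big)^{1/6}\right).$$

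The next theorem shows that this cannot be improved. It also quantifies how much a span condition can help.

**Theorem 5.2.** *There are absolute constants $c_0,d_0>0$ with the following property. Let $d\ge d_0$, $C\ge4$, $t\ge4$, $c\in[10,\infty]$ and $N\ge C^2d$. Consider any randomized learner that returns a controller with at most $d/50$ bits. There is a three-action MDP satisfying Assumptions 3.1 and 3.2 and the span condition with constant $c$, which has an optimal policy whose invariant distribution $\mu^*$ satisfies $\bar C_{\mu^*}\le C$. On this MDP, with probability at least $1/2$, both $C_{\mu^*}\le C$ and*
$$J^{\mu^*}-J^{\rm out}\ge c_0\min\left\{1,\ \ Cc\sqrt{\frac dN},\ \ C\Big(\frac{dt^2}{N}\Big)^{1/6}\right\}.$$

The lower bound covers stationary policies, including one drawn at random from a mixture. It covers the output of Algorithm 1 whenever $d\ge50\lceil\log_2(\tau+2)\rceil$. In that range, taking $c=\infty$, the two theorems agree up to logarithms.

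The timer is not needed for polynomial learnability.

**Theorem 5.3.** *Suppose Assumptions 3.1 and 3.2 hold, and let $C\ge1$ and $\varepsilon,\delta\in(0,1)$ be given. There is a learner that uses $\mathrm{poly}(d,t,C,1/\varepsilon,\ln(2A/\delta))$ transitions and returns a stationary policy. With probability at least $1-\delta$, its gain is at least $J^\mu-\varepsilon$ for every invariant $\mu$ with $\bar C_\mu\le C$.*

This last learner uses exhaustive search, and we do not claim that its polynomial is optimal.

### 5.1 Comparison with prior work

In linear MDPs, Powell et al. [2025] obtain error $\tilde O(C_\mu cd/\sqrt N)$. Their bound allows arbitrary data and misspecification, but it becomes trivial once $c\ge\sqrt N$. Theorem 5.1 does not depend on $c$. Theorem 5.2 shows that their joint dependence on $C$, $c$ and $N$ is optimal for $c$ up to order $(tN/d)^{1/3}$. Beyond that threshold, the span condition no longer improves the minimax rate.

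Zurek et al. [2025] obtain a root-$N$ rate in tabular MDPs in terms of the comparator's span. They need pointwise coverage, and they need samples of the comparator's action at every state, in number quadratic in its hitting radius. They ask for an extension to function approximation, and for side information that removes the need for data at every state. Theorems 5.1 and 5.3 show that a mixing logging policy is such information, and that it also removes the dependence on the comparator's span and hitting time.

For off-policy evaluation under geometric mixing, Mehrabi and Wager [2024] show that a square-integrable density ratio permits root-$N$ rates. Our hard instances have $\chi^2$ divergence at most $C^2$ from the logging distribution. For control, this does not give a root-$N$ rate when only the logger mixes. Xi and Xie [2026] prove a quadratic horizon lower bound for discounted offline learning by a different construction. The middle term of Theorem 5.2 is a counterpart for the span.

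## 6 Analysis

Let $\mathcal F$ consist of the functions
$$(\phi^{\pi_\theta})^\top w,\qquad \sigma_{\theta,y}\cdot\big((\phi^{\pi_\theta})^\top w-\ell\big),\qquad \big(\max_a\phi(\cdot,a)^\top w-\ell\big)_+,$$
where $w\in\mathcal W$, $\|\theta\|_2\le K\sqrt d$, $y\in[0,K]$ and $\ell\in[0,1]$. The following lemma is proved in Appendix C.

**Lemma 6.1.** *With probability at least $1-\delta$, for all $f\in\mathcal F$,*
$$\|\hat w_r-w_r\|_{\hat\Lambda}\le\beta,\qquad\|\hat\psi(f)-\psi(f)\|_{\hat\Lambda}\le\beta,\qquad|\hat\nu(f)-\nu(f)|\le t\Delta .$$

We prove Theorem 5.1 on this event, in three steps.

**Step 1: Pessimism.**

**Lemma 6.2.** *Problem (2) is feasible, and the controller $(\pi_k,\sigma_k)$ has gain at least $J_k$.*

*Proof.* Let $v(s)=p\sum_{j\ge0}(1-p)^j\,\mathbb E^{\pi_k}_s r(s_j,a_j)\in[0,1]$. The vector $w=pw_r+(1-p)\psi(v)$ lies in $\mathcal W$ and satisfies $v_w=v$. By Lemma 6.1 it is feasible. Hence
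$$\hat\nu(\sigma_k(v-J_k))\ge3\varepsilon_N^2.$$

We may assume $J_k\ge0$. Then $\sigma_k(v-J_k)$ belongs to $\mathcal F$ and takes values in an interval of length one. Wherever a cycle starts, the state at its gate has a law within $1/N$ of $\nu$. A run of $\pi_k$ from $s$ has expected reward $v(s)/p$ and expected length $1/p$. So, given the past, the expected sum of $r-J_k$ over a cycle is at least
$$-\tau+\frac{3\varepsilon_N^2-t\Delta-1/N}{p}\ \ge\ -\tau+\frac{\varepsilon_N^2}{p}=0.$$
Sum this over the cycles that begin before time $n$. The last of them overshoots $n$ by at most $\tau+1/p$ steps in expectation. Dividing by $n$ proves the claim. ∎

Since gains are nonnegative, it follows that $J^{\rm out}\ge\ell_K$.

**Step 2: The averaged critic is large under the comparator.** Bars denote averages over $k$. At each state, $\pi_k$ is exponential weights with payoffs $q_k\in[0,1]$. Lemma C.1 gives $\bar v\ge\max_a\bar q(\cdot,a)-\Delta$.

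By (2) and Lemma 6.1,
$$\|w_k-pw_r-(1-p)\psi(v_k)\|_{\hat\Lambda}\le2\beta.$$
Take the inner product with $\mu(\phi)$. Invariance gives $\mu(\phi)^\top\psi(v_k)=\mu(v_k)$. After averaging over $k$,
$$\mu(\bar q)\ge pJ^\mu+(1-p)\mu(\bar v)-2C_\mu\Delta\ge pJ^\mu+(1-p)\mu(\bar q)-(2C_\mu+1)\Delta .$$
By (1), this rearranges to
$$\mu(\bar q)\ge J^\mu-(2C_\mu+1)\varepsilon_N. \tag{4}$$

**Step 3: Coverage gives reachability.** Let $f=(\max_a\bar q(\cdot,a)-\bar\ell)_+$. This function belongs to $\mathcal F$ and takes values in $[0,1]$.

At each state, the probabilities $\sigma_k\pi_k(a|\cdot)$ and $1-\sigma_k$ are exponential weights on $A+1$ actions, with payoffs $q_k(\cdot,a)$ and $\ell_k$. Lemma C.1 therefore gives, pointwise,
$$f\le\frac1K\sum_k\sigma_k(v_k-\ell_k)+\Delta .$$
Since $\ell_k\ge J_k$, equation (3) shows that $\hat\nu(\sigma_k(v_k-\ell_k))\le3\varepsilon_N^2$. Thus $\hat\nu(f)\le4\varepsilon_N^2$.

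We now transfer this bound to the comparator. Lemma C.2(i) gives $\|\hat\psi(f)\|_{\hat\Lambda}^2\le N\hat\nu(f^2)\le N\hat\nu(f)$. By invariance and Lemma 6.1,
$$\mu(f)=\mu(\phi)^\top\psi(f)\le C_\mu\big(\sqrt{\hat\nu(f)}+\Delta\big)\le3C_\mu\varepsilon_N .$$
Hence $\mu(\bar q)\le\bar\ell+\mu(f)\le J^{\rm out}+3C_\mu\varepsilon_N$. Together with (4), this proves Theorem 5.1. ∎

The proof applies coverage only to $\mu$ itself. This matters because truncating or restarting the comparator can destroy the cancellations that keep $C_\mu$ small.

## 7 Conclusion

When only the logging policy mixes, the feature coverage ratio still suffices for offline average reward learning. The error remains linear in the ratio, while its optimal decay changes from $N^{-1/2}$ to $N^{-1/6}$. We have not determined the optimal exponent for strictly stationary outputs, or whether they can be computed efficiently. Our proofs also use the linear MDP model, and we make no claim under Bellman closedness alone.

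## A Proof of Theorem 5.2

Let $n=\lfloor(d-5)/2\rfloor$. Taking $d_0=1100$ ensures $n\ge\max(512,\,0.4d)$. Put
$$\lambda=\sqrt{\frac nN},\qquad L=\min\Big\{\frac c{10},\ \Big(\frac t{\lambda^2}\Big)^{1/3},\ \frac1{C\lambda}\Big\},\qquad \varepsilon=\frac{C\lambda L}{80},\qquad u=\max\Big\{\frac2t,\frac1{2L}\Big\}.$$
Then $L\ge1$, $\varepsilon\le1/80$ and $u\le1/2$. The number $\varepsilon$ has the order of the minimum in the theorem, so it suffices to prove a gap of $\varepsilon/7$.

**The instances.** The states are $o,x,y_1,\dots,y_n$, and the actions are $0,+,-$. An instance is indexed by $\vartheta\in\{+,-\}^n$.

| Pair | Reward | Next state |
|---|---|---|
| $(o,0)$ | $0$ | $x$ with probability $1/(2L)$, otherwise $o$ |
| $(o,\pm)$ | $1/2$ | $x$ with probability $\varepsilon/L$, otherwise $o$ |
| $(x,0)$ | $0$ | $o$ |
| $(x,\pm)$ | $1$ | a uniform $y_j$ with probability $1/L$, otherwise $x$ |
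| $(y_j,0)$ | $0$ | $o$ |
| $(y_j,\vartheta_j)$ | $1/2$ | $x$ or $o$, with equal probability |
| $(y_j,-\vartheta_j)$ | $1/2$ | $o$ |

Each of the first five rows has one standard basis vector as its feature. Each of the $2n$ pairs $(y_j,+)$ and $(y_j,-)$ has its own. The features do not depend on $\vartheta$, and Assumption 3.2 holds.

Every policy reaches $o$ in expected time at most $2L+2$. It is therefore unichain, and its $q$-function has span at most $4L+5\le c$.

**The optimal policy.** Let $\pi^*$ play $+$ at $o$ and $x$, and $\vartheta_j$ at $y_j$. In one renewal cycle it spends expected times $L/\varepsilon$, $2L$ and $2$ in $o$, $x$ and $Y=\{y_1,\dots,y_n\}$. Thus
$$\mu^*(x)\le2\varepsilon,\qquad\mu^*(y_j)\le\frac{2\varepsilon}{Ln},\qquad J^{\mu^*}=\frac12+g,\quad\text{where } g=\frac{\varepsilon}{1+2\varepsilon+2\varepsilon/L}\ge0.95\,\varepsilon .$$
The function with $h(o)=0$, $h(x)=gL/\varepsilon\le L$ and $h(y_j)=h(x)/2-g$ satisfies $r+Ph-h\le\frac12+g$ in every row of the table. So $\pi^*$ is optimal.

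**The logger.** The policy $b$ plays $0$ with probability $1/2$ at $o$, with probability $u$ at $x$, and with probability $1-\rho$ on $Y$. Otherwise it plays a uniform sign. Its state kernel does not depend on $\vartheta$. Every state moves to $o$ with probability at least $u$, so the distance to $\nu$ after $k$ steps is at most $(1-u)^k$. Since $ut\ge2$, Assumption 3.1 holds. We start the trajectory from $\nu$.

The probability of leaving $o$ lies in $[1/(4L),1/(2L)]$, and $\nu(Y)=(1-u)\nu(x)/L\le\nu(x)$. The flow into $o$ from the other states lies between $u\nu(x)$ and $3u\nu(x)$. Balancing these flows gives $\nu(x)\le\nu(o)$, and then
$$\nu(o)\ge\frac13,\qquad\nu(x)\ge\frac1{36Lu},\qquad\nu(Y)\ge\frac1{72L^2u}\ge\frac{\lambda^2}{144}.$$
These bounds hold for every $\rho$. By continuity, we can choose $\rho$ so that $\rho\,\nu(Y)=\lambda^2/160$.

**Coverage.** The features $(o,\pm)$ and $(x,\pm)$ have logging frequencies at least $1/6$ and $1/(72Lu)$. Also, $288\varepsilon^2Lu\le0.09C^2$ by the choice of $L$. Therefore
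$$\bar C_{\mu^*}^2\le6+288\varepsilon^2Lu+\frac{8\varepsilon^2}{L^2\rho\,\nu(Y)}\le6+0.09C^2+0.2C^2\le C^2 .$$

For a feature of logging frequency $a$, the indicators of its occurrence at lag $k\ge1$ have covariance at most $a(1-u)^{k-1}$. Its count thus has variance at most $3Na/u$. By Chebyshev's inequality, the count is below $Na/2$ with probability at most $12/(Nau)$. For the two features above, these probabilities sum to at most $1008L/N\le63/n\le1/8$. Outside this event, using only $\hat\Lambda\succeq I$ on the remaining coordinates,
$$C_{\mu^*}^2\le12+0.18C^2+\frac{4\varepsilon^2}{L^2\lambda^2}\le C^2 .$$

**What the learner knows.** Draw $\vartheta$ uniformly. The logger plays a sign on $Y$ an expected $n/160$ times. So, with probability at least $7/8$, it does so at no more than $n/20$ indices. Given the data and the learner's randomness, the remaining $\vartheta_j$ are independent and uniform.

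Let $\pi_i$ be the action distribution of the output controller in memory state $i$. Define
$$a_i=\frac1n\sum_j\pi_i(\vartheta_j|y_j).$$
On the event just described, $a_i$ has conditional mean at most $0.55$. By Hoeffding's inequality and a union bound, $\max_ia_i>3/4$ has conditional probability at most $2^{n/20}e^{-0.08n}\le1/8$.

**The gap.** Suppose $\max_ia_i\le3/4$. With $H=4L/5$, define a potential on pairs of a state and a memory state:
$$V(o,i)=0,\qquad V(x,i)=H,\qquad V(y_j,i)=\tfrac H2\,\pi_i(\vartheta_j|y_j).$$
Consider the conditional expectation of $r-\frac12$ plus the increment of $V$.

- It equals $0.8\varepsilon$ at $(o,\pm)$.
- It is nonpositive at $(o,0)$ and $(x,0)$.
- It is nonpositive on $Y$, after averaging over the controller's action.
- At $(x,\pm)$, the next memory state is drawn before the uniform index $j$. So it is at most $\frac12-\frac HL(1-\frac38)=0$.

By telescoping, the gain is at most $\frac12+0.8\varepsilon\le J^{\mu^*}-\varepsilon/7$.

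The three exceptional events have total probability at most $3/8$ on average over $\vartheta$. Some $\vartheta$ therefore satisfies the theorem. ∎

## B Proof of Theorem 5.3

We search for a nearly invariant measure that dominates $\varepsilon\,\nu\otimes b$, and return its conditional policy. Domination will bound the policy's bias in $L^2(\nu)$. Following $b$ at atypical states will extend this bound to all states.

We prove the theorem with $10\varepsilon$ in place of $\varepsilon$. In this appendix, $\mathbb E$ refers to a stationary transition $(s,a,s')$ of $b$, and $\|f\|^2=\nu(f^2)$.

### B.1 Certificates

For a multiple $\tau$ of $t$, to be chosen below, set
$$C'=(\tau+2)C,\qquad L_1=\frac{384t^2C'}\varepsilon,\qquad L_0=\frac{2C'L_1}\varepsilon,\qquad m_0=\frac\varepsilon{L_0+L_1},$$
$$R=\frac{2C\sqrt d}{m_0},\qquad M=\frac{2C^2}{m_0},\qquad H_0=\frac{6tM}\varepsilon .$$
Let $e'$ be the largest number such that
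$$16e'R^2\le\frac{\varepsilon}{256t^2},\qquad16e'H_0^2\le1,\qquad e'(2H_0+2RL_1)\le\varepsilon. \tag{5}$$
Put $e=e'/(2\sqrt d)$, $\zeta=c_2e/(C'\sqrt d)$ for a small absolute constant $c_2$, and $M'=C'^2/\zeta$. The number $1/\zeta$ is polynomially bounded in $d,t,C,1/\varepsilon$ and $\tau$. We can therefore choose $\tau=O(t\ln(2dtC/\varepsilon))$ so that $2^{-\tau/t}\le\zeta$.

By Lemma C.3, with probability $1-\delta/2$, a polynomially long initial part of the trajectory yields a matrix $S$ with
$$\Sigma+\zeta^2I\preceq S\preceq\Sigma+3\zeta^2I.$$
Let $G=\{s:\|\phi^b(s)\|_{S^{-1}}>R\}$ be the set of atypical states. Markov's inequality gives $\nu(G)\le d/R^2\le1/4$. Jensen's inequality gives $\|\psi(f)\|_\Sigma\le\|f\|$, so
$$|P^bf(s)|\le R\|\psi(f)\|_S\le R\|f\|+\tfrac12\|f\|_\infty\qquad\text{for }s\notin G. \tag{6}$$

A *weight function* has the form
$$\omega(s,a)=\mathbf 1\{s\notin G\}\,x(s,a)+x_0(s)\,b(a|s),\qquad x\ge0,\quad\sum_ax(s,a)\le M,\quad\varepsilon\le x_0\le M'.$$
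It defines a measure $F(s,a)=\nu(s)\omega(s,a)$ and a policy $\pi_\omega(a|s)\propto\omega(s,a)$. Let
$$\mathcal G_\omega=\{g=(\phi^{\pi_\omega})^\top w:\ \|w\|_2\le3\sqrt d,\ \|g\|_\infty\le1\}.$$
The *tests* of $\omega$ are the functions $1$, $g^2$, $|g|$ and $\min(g,y)$, for $g\in\mathcal G_\omega$ and $y\in[0,1]$.

A *certificate of tolerance $e$* is a tuple $(\omega,z,\xi,m)$, where $\|z\|_2\le C'/\zeta$, the vector $\xi$ lies in the convex hull of the features, and $m\in[0,m_0]$. It must satisfy:

- **(a)** $\|F(\phi)+m\xi-\Sigma z\|_2\le e$;
- **(b)** $|\mathbb E[z^\top\phi(s,a)f(s')]-F(f)-m\nu(f)|\le e$ for every test $f$;
- **(c)** $F(|g|)\le C'\|g\|+e$ for every $g\in\mathcal G_\omega$.

Its *score* is $\mathbb E[z^\top\phi(s,a)\,r(s,a)]-(F(1)-1)_+$.

### B.2 Soundness

**Lemma B.1.** *If a certificate of tolerance $e$ has score $V$, then $\pi=\pi_\omega$ has gain at least $V-5\varepsilon$.*

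*Proof.* We may implement $\pi$ by first tossing a coin to decide whether to sample from $b$. This happens always on $G$, and with probability at least $\varepsilon/(2M)$ elsewhere. Any two rows of $(P^b)^t$ overlap in mass at least $1/2$, so $P^\pi$ is uniformly ergodic. It therefore has a constant gain $J$ and a bounded bias $h$ with
$$h+J=r^\pi+P^\pi h,\qquad\nu(h)=0.$$
Let $H=\max(1,\|h\|_\infty)$. Then $h/H\in\mathcal G_\omega$, with coefficient vector $(w_r-J\psi(1)+\psi(h))/H$.

*Sup-norm bound.* Stop just after the first step at which $b$ is sampled outside $G$. Leaving $G$ takes expected time at most $2t$, so this stopping time has mean at most $H_0$. Optional stopping and (6) give $\|h\|_\infty\le H_0+R\|h\|+\frac12\|h\|_\infty$. Hence
$$H\le2H_0+2R\|h\|. \tag{7}$$

*Approximate invariance.* The map $D(f)=\xi^\top\psi(f)$ is integration against a probability distribution. Since $\mathbb E[z^\top\phi\, f(s')]=(\Sigma z)^\top\psi(f)$, conditions (a) and (b) imply that, for every test $f$,
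$$|F(Pf-f)+mD(f)-m\nu(f)|\le e'. \tag{8}$$

*$L^2$ bound.* The operator $f\mapsto(P^b)^{4t}f-\nu(f)$ has norm at most $2$ on $L^1(\nu)$ and at most $1/8$ on $L^\infty(\nu)$. By interpolation, its norm on $L^2(\nu)$ is at most $1/2$. Telescoping gives $\|h\|\le8t\|h-P^bh\|$, and therefore
$$\|h\|^2\le64t^2\,\mathbb E(h(s')-h(s))^2 .$$
Now expand
$$h(s')^2-h(s)^2=(h(s')-h(s))^2+2h(s)(h(s')-h(s)).$$
Since $F\ge\varepsilon\,\nu\otimes b$ and $|P^\pi h-h|\le1$, we get
$$\frac{\varepsilon\|h\|^2}{64t^2}\le F(Ph^2-h^2)+2F(|h|)\le m\|h\|^2+2C'\|h\|+2e'H^2 .$$
The second inequality uses (c), and (8) for the nonnegative test $(h/H)^2$. By (5), (7) and $m\le\varepsilon/(256t^2)$,
$$\frac{\varepsilon\|h\|^2}{128t^2}\le2C'\|h\|+1.$$
Thus $\|h\|\le L_1$. By (5) and (7), $e'H\le\varepsilon$.

*The gain.* Let $f=\min(h,L_0)$, so that $f/H$ is a test. Pointwise,
$$P^\pi f-f\le J-r^\pi+\mathbf 1\{h>L_0\}.$$
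Condition (c) gives $F(h>L_0)\le\varepsilon$. On the other hand, (8) gives
$$F(Pf-f)\ge-m(L_0+L_1)-e'H\ge-2\varepsilon.$$
Consequently $JF(1)\ge F(r)-3\varepsilon$. Finally, (a) gives $F(r)\ge\mathbb E[z^\top\phi\,r]-2\varepsilon$, and $J\ge JF(1)-(F(1)-1)_+$. ∎

### B.3 Existence in a small class

**Lemma B.2.** *There is a finite set $\Omega$ of weight functions, determined by $G,\phi,b$ and the parameters, with $\ln|\Omega|$ polynomially bounded and the following property. For every invariant $\mu$ with $\bar C_\mu\le C$, some certificate with $\omega\in\Omega$ has tolerance $e/3$ and score at least $J^\mu-3\varepsilon$.*

*Proof.* We first build a certificate from $\mu$, and then approximate it.

*An ideal certificate.* For bounded $f$, we have $\mu(f)=\mu(\phi)^\top\psi(f)\le C\|f\|$. So the state marginal of $\mu$ has a density $\varrho$ with respect to $\nu$, and $\|\varrho\|\le C$.

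Let $\mu'$ be the restriction of $\mu$ to the states in $G\cup\{\varrho>M\}$. Its mass $m$ is at most $C\sqrt d/R+C^2/M=m_0$. Write $\mu'(\phi)=m\xi$, with $\xi$ in the convex hull of the features. Let $\mu'_{\mathcal S}$ be the state marginal of $\mu'$, and define
$$\alpha=\varepsilon\nu+\sum_{j<\tau}\mu'_{\mathcal S}(P^b)^j,\qquad F^*=\mu-\mu'+\alpha\otimes b .$$
In words, the removed mass follows the logger until it has mixed.

The adjoint of $P^b$ is a contraction on $L^2(\nu)$, so $\|d\alpha/d\nu\|\le\tau C+1$. The state density of $F^*$ then has norm at most $C'$, which gives (c). Also $F^*(1)\le1+2\varepsilon$.

The vector $\lambda=F^*(\phi)+m\xi=\mu(\phi)+\alpha(\phi^b)$ satisfies $\|\lambda\|_{\Sigma^{-1}}\le C'$ and $\lambda^\top w_r\ge J^\mu$. Taking $z=S^{-1}\lambda$ gives $\|z\|_2\le C'/\zeta$ and $\|\Sigma z-\lambda\|_2\le3C'\zeta$. For $\|f\|_\infty\le1$, invariance and telescoping give
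$$\lambda^\top\psi(f)=\mu(f)+\alpha(P^bf)=F^*(f)+\mu'_{\mathcal S}\big((P^b)^\tau f\big).$$
The last term is within $2\zeta$ of $m\nu(f)$. So $F^*$ satisfies (a) and (b) up to $O(C'\sqrt d\,\zeta)$, for all such $f$.

Capping $d\alpha/d\nu$ at $M'$ removes mass at most $C'^2/M'=\zeta$. After this change, $F^*$ is the measure of a weight function $\omega^*$.

*Approximation.* At every state, run two copies of exponential weights. The first, on $\mathcal A$ and one dummy action, defines $x(s,\cdot)/M$. The second, on one real and one dummy action, defines $(x_0(s)-\varepsilon)/(M'-\varepsilon)$.

In each round a function $\chi$ is chosen. Up to sign, it is a coordinate of $\phi$ or a member of a fixed sup-norm $\zeta$-net of the tests of the current weight function. We take this net to contain $1$. The first copy receives payoffs $\mathbf 1\{s\notin G\}\chi(s,a)$, and the second receives $\sum_ab(a|s)\chi(s,a)$. Dummy actions receive $0$.

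Let $F_k$ be the measure at round $k$. Apply Lemma C.1 to rescaled payoffs and average over $s\sim\nu$. For some $K'=O((M+M')^2\ln(A+1)/\zeta^2)$ and a suitable step size, every sequence of choices satisfies
$$\frac1{K'}\sum_{k\le K'}\big(F_{\omega^*}(\chi_k)-F_k(\chi_k)\big)\le\zeta .$$

Let $\Omega$ consist of all weight functions reachable within $K'$ rounds. Each round offers $\exp(O(d\ln(d/\zeta)))$ choices, so $\ln|\Omega|$ is polynomially bounded.

Now choose each $\chi_k$ to maximize the difference in the last display. In some round, all the differences are at most $\zeta$. For that round, $F_k(1)=O(1)$, and $F_k$ agrees with $F^*$ up to $O(\zeta)$ on the coordinates of $\phi$ and on all of its own tests. With the same $z,\xi,m$ and a small enough $c_2$, this is the required certificate. ∎

### B.4 Completing the proof

Conditions (a)–(c) and the score depend on the MDP only through
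$$\Sigma,\quad\mathbb E[\phi\,r],\quad\mathbb E[\phi f(s')],\quad F(\phi),\quad F(f),\quad\nu(f),$$
where $\omega\in\Omega$ and $f$ is a test of $\omega$. Each is the expectation of a polynomially bounded function of one observed transition.

Condition on the part of the trajectory used to define $G$. Apply Lemma C.3 to the remainder, with a union bound over $\Omega$ and over sufficiently fine nets of the tests. With polynomially many transitions and probability $1-\delta/2$, all the conditions and scores are estimated within $e/3$, uniformly over tuples.

The learner considers the tuples with $\omega\in\Omega$ that satisfy the estimated conditions at tolerance $2e/3$. It selects one whose estimated score is within $\varepsilon$ of the supremum, and returns $\pi_\omega$. The selected tuple is a true certificate of tolerance $e$. By Lemma B.2, its score is at least $J^\mu-5\varepsilon$. By Lemma B.1, the gain is at least $J^\mu-10\varepsilon$. ∎

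## C Auxiliary Lemmas

**Lemma C.1** [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. *Run exponential weights on $n$ actions from the uniform distribution, with step size $\eta$. For every sequence of $K$ payoff vectors in $[0,1]^n$, the average regret is at most $\ln n/(\eta K)+\eta/8$.*

For the parameters of Algorithm 1 and $n\le A+1$, this is at most $N^{-1/2}\le\Delta$.

**Lemma C.2.** *(i) For real numbers $x_i$, we have $\|\sum_ix_i\phi_i\|^2_{\hat\Lambda^{-1}}\le\sum_ix_i^2$.*

*(ii) [Abbasi-Yadkori et al., 2011] If the $\phi_i$ are predictable and the $x_i$ are conditionally $1$-sub-Gaussian martingale differences, then with probability at least $1-\delta$,*
$$\Big\|\sum_ix_i\phi_i\Big\|^2_{\hat\Lambda^{-1}}\le d\ln(1+N)+2\ln(1/\delta).$$

Part (i) follows from $\Phi(\Phi^\top\Phi+I)^{-1}\Phi^\top\preceq I$, where $\Phi$ has rows $\phi_i^\top$.

**Lemma C.3.** *Under Assumption 3.1, fix a function $\chi(s,a,s')$ with values in $[-1,1]$. With probability at least $1-\delta$, its empirical mean is within $O(t\sqrt{\ln(2/\delta)/N})$ of its stationary mean.*

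*Proof.* Let $f(s)$ be the conditional mean of $\chi$ given $s$, and let $U=\sum_{j\ge0}(P^b)^j(f-\nu(f))$. Then $\|U\|_\infty\le4t$ and $U-P^bU=f-\nu(f)$. The variables
$$\chi(s_i,a_i,s_{i+1})-\nu(f)+U(s_{i+1})-U(s_i)$$
are martingale differences bounded by $10t$. Apply Azuma's inequality and telescope. ∎

**Proof of Lemma 6.1.** The functions in $\mathcal F$ take values in $[-1,1]$. They are $O(1)$-Lipschitz in sup norm in at most $2d+2$ bounded parameters. So $\mathcal F$ has a $1/N$-net whose size has logarithm $O(d\ln(2dNA))$.

We have
$$\hat\psi(f)-\psi(f)=\hat\Lambda^{-1}\sum_i\phi_i\big(f(s_i')-Pf(s_i,a_i)\big)-\hat\Lambda^{-1}\psi(f),\qquad \hat w_r-w_r=-\hat\Lambda^{-1}w_r .$$
The terms $\hat\Lambda^{-1}\psi(f)$ and $\hat\Lambda^{-1}w_r$ have $\hat\Lambda$-norm at most $\sqrt d$. Apply Lemmas C.2(ii) and C.3 on the net, with a union bound. Passing from the net to all of $\mathcal F$ adds at most $2/\sqrt N$ to the regression error, by Lemma C.2(i), and at most $2/N$ to the error of $\hat\nu$. A sufficiently large $c_1$ completes the proof. ∎
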